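\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\de}{\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\supp}{supp}

\title{On the Quartic Law in the Glass Phase of Soft Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove the $\omega^4$ law for soft vibrational modes inside the glass phase of the KHGPS model of randomly coupled anharmonic oscillators. At approximate ground states, every large $N$ limit of the integrated density of states is asymptotic to a positive multiple of $\omega^5$. This holds for every bounded, continuous, positive stiffness density on $(0,1)$, either at weak coupling in a nonzero field or in a strong field. For uniform stiffnesses it holds for all couplings $J\le 1/10$ and all fields. In the same regimes the Parisi order parameter diverges with exponent $5/8$, so replica symmetry is broken infinitely many times. The fraction of two-level systems with splitting at most $\varepsilon$ is then of order $\varepsilon^{6/5}$.
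\end{abstract}

\section{Introduction}

Simulated glasses have low frequency vibrations that are not sound waves. Their density of states obeys $D(\omega)\propto\omega^4$ in a wide range of systems, and each mode is concentrated near a small core \cite{LDB}. Mean-field theory attributes soft modes to \emph{marginal stability} and to replica symmetry breaking (RSB). Sellke \cite{Sel} made this link rigorous for spherical spin glasses. There, however, the Hessian spectrum is a shifted semicircle, so a marginal state has $D(\omega)\propto\omega^2$. Can a mean-field glass with infinitely many levels of RSB obey the quartic law? If so, in what sense is it marginal?

We answer these questions in the model that physicists introduced for this purpose \cite{RUZLB,BLRUZ}. It is called the KHGPS model, after its precursors \cite{KH,GPS}. Let $W$ be an $N\times N$ GOE matrix with $\E W_{ij}^2=(1+\delta_{ij})/N$. Let the stiffnesses $\kappa_i$ be i.i.d.\ and independent of $W$, with a bounded, compactly supported density $p$. For $J>0$, $h\in\R$ and $x\in\R^N$, set
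\[
H_N(x)=\frac J2\langle x,Wx\rangle+\sum_{i=1}^N\big(hx_i-V_{\kappa_i}(x_i)\big),
\qquad V_k(y)=\frac{ky^2}{2}+\frac{y^4}{4}.
\]
The physical energy is $-H_N$. (The usual coefficient $1/4!$ for the quartic term amounts to rescaling $x$ and $h$.) A sequence $(x^N)$, indexed by an infinite set of integers $N$, consists of \emph{approximate ground states} if $H_N(x^N)\ge\max H_N-o(N)$. The squared frequencies $\lambda=\omega^2$ at $x$ are the eigenvalues of
\[
M(x)=-\nabla^2H_N(x)=\operatorname{diag}(\kappa_i+3x_i^2)-JW.
\]
The substitution $x=\sqrt J\,y$ replaces $(J,\kappa,h)$ by $(1,\kappa/J,h/J^{3/2})$. We therefore take $J=1$ wherever $J$ is not displayed.

Our results involve the zero temperature Parisi functional. Fix a self-overlap $Q>0$, a number $\chi\in\R$, and a non-decreasing, right-continuous, integrable function $\gamma:[0,Q)\to[0,\infty)$. For $k\in\R$, let $\Phi_k$ solve
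\begin{equation}\label{eq:pde}
\partial_t\Phi_k+\tfrac12\big(\Phi_k''+\gamma(t)(\Phi_k')^2\big)=0,
\qquad \Phi_k(Q,z)=f_k(z):=\max_{y\in\R}\,\big(zy-V_k(y)\big).
\end{equation}
Primes denote derivatives in $z$, and the solution is constructed in Subsection~\ref{sub:prelim}. With $\kappa\sim p$, define
\[
\cP(Q,\gamma,\chi)=\E\,\Phi_{\kappa-\chi}(0,h)-\frac{\chi Q}{2}-\frac12\int_0^Qt\gamma(t)\,\de t,
\qquad \cP(Q)=\inf_{\gamma,\chi}\cP(Q,\gamma,\chi).
\]
The infimum is attained (Lemma~\ref{lem:min}), and we fix any minimizer $(\gamma,\chi)$.

Let $x_k(z)$ be the maximizer in \eqref{eq:pde}. It is unique for $z\ne0$, and we take $x_k(0)\ge0$. Put $a_k(z)=k+3x_k(z)^2$. The \emph{effective oscillator} has stiffness $k=\kappa-\chi$ and field $X_Q$, where
\begin{equation}\label{eq:sde}
\de X_t=\gamma(t)\Phi_k'(t,X_t)\,\de t+\de B_t,\qquad X_0=h,
\end{equation}
and $B$ is a Brownian motion independent of $\kappa$. Its position and curvature are $Y=x_k(X_Q)$ and $a=a_k(X_Q)$. We write $\bbP_k,\E_k$ when $k$ is held fixed, and set
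\[
\Lambda=1-\E[a^{-2}].
\]

\subsection{Main Results}

Our first result is the quartic law in integrated form. Its hypotheses involve only the parameters of the model.

\begin{theorem}\label{thm:main}
Let $p$ be a bounded density that vanishes outside $[0,1]$ and is continuous and positive on $(0,1)$. There are constants $J_0(p,h)>0$ and $h_0(p,J)<\infty$ such that the conclusion below holds in each of the following cases:
\begin{enumerate}
\item[(a)] $h\ne0$ and $J\le J_0(p,h)$;
\item[(b)] $|h|\ge h_0(p,J)$;
\item[(c)] $p$ is uniform, $J\le1/10$, and $h$ is arbitrary.
\end{enumerate}
Almost surely, for every sequence of approximate ground states, the empirical spectral measures of $M(x^N)$ are tight. Every limit point $\rho$ is supported on $[0,\infty)$, and for some $A=A(\rho)\in(0,\infty)$,
\[
\rho([0,\omega^2])=(A+o(1))\,\omega^5\qquad\text{as }\omega\downarrow0.
\]
Moreover, after rescaling to $J=1$, every limit point $Q$ of $\|x^N\|^2/N$ is positive and satisfies the hypotheses of Theorem~\ref{thm:general}.
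\end{theorem}

The next proposition identifies the limit points for all values of the parameters.

\begin{proposition}\label{prop:limit}
Let $J=1$. Almost surely, the following holds for every sequence of approximate ground states with $\|x^N\|^2/N\to Q>0$. The number $Q$ maximizes $\cP$, and the empirical law of $(\kappa_i,x_i^N)$ converges to the law of $(\kappa,Y)$. The spectral measure of $M(x^N)$ converges to the free convolution $\rho$ of the law of $\chi+a$ with the semicircle law. This measure is supported on $[0,\infty)$. Further, $\Lambda\ge0$ and
\begin{equation}\label{eq:identities}
\chi=\E[1/a],\qquad \int\frac{\rho(\de\lambda)}{\lambda^2}=\frac1\Lambda-1,\qquad (1-\Lambda)^3<\frac{16\|p\|_\infty^3}{Q}.
\end{equation}
\end{proposition}

We need two more observables. Let $(\lambda_j,e_j)$ be the eigenvalues and unit eigenvectors of $M(x^N)$. For $\theta>0$, let $S_\theta=\{i:\kappa_i-\chi+3x_i^2\le\theta\}$ be the set of soft sites. Its limiting density $\bbP(a\le\theta)$ tends to $0$ with $\theta$. We will see that the spectral measure weighted by these sites has a limit,
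\[
\rho_\theta=\lim_{N\to\infty}\frac1N\sum_j\Big(\sum_{i\in S_\theta}e_j(i)^2\Big)\delta_{\lambda_j}.
\]
Next, site $i$ has the effective potential $y\mapsto V_{\kappa_i-\chi}(y)-z_iy$, where $z_i=(\kappa_i-\chi)x_i+x_i^3$. At an exact ground state, $z_i$ equals the cavity field $h+(Wx)_i-\chi x_i$. The site is a \emph{two-level system} if this potential has two local minima, and its \emph{splitting} is the absolute difference of their values. Let $n(\varepsilon)$ be the limiting fraction of sites that are two-level systems with splitting at most $\varepsilon$.

\begin{theorem}\label{thm:general}
In the setting of Proposition~\ref{prop:limit}, suppose that $p$ is continuous and positive at $\chi$, and that $\Lambda>0$.
\begin{enumerate}
\item[(i)] The limit $p_*=\lim_{r\downarrow0}\bbP_0(|X_Q|\le r)/(2r)$ exists in $(0,\infty)$, and
\[
\rho([0,\lambda])\sim\frac{2\sqrt2}{5}\,p(\chi)\,p_*\,(\lambda/\Lambda)^{5/2}\qquad\text{as }\lambda\downarrow0.
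\]
\item[(ii)] On average, the softest modes put a fraction $\Lambda$ of their mass on a vanishing fraction of the sites:
\[
\lim_{\theta\downarrow0}\lim_{\lambda\downarrow0}\frac{\rho_\theta([0,\lambda])}{\rho([0,\lambda])}=\Lambda.
\]
\item[(iii)] $\gamma(Q-\tau)\asymp\tau^{-5/8}$ as $\tau\downarrow0$. In particular $\gamma$ has infinitely many points of increase, accumulating at $Q$.
\item[(iv)] $n(\varepsilon)\asymp\varepsilon^{6/5}$ as $\varepsilon\downarrow0$. Also, there is $c>0$ such that for each fixed $k<0$ and all small $r$,
\[
\bbP_k(|X_Q|\le r)\le\exp(-c|k|r^{-1/2}).
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:identities}, the quartic law is impossible when $\Lambda=0$. So if $p$ is continuous and positive at $\chi$, the law holds if and only if $\Lambda>0$. An explicit sufficient condition for $\Lambda>0$ is $Q\ge16\|p\|_\infty^3$.

We do not prove that the presence of double wells always forces $\Lambda>0$, although this is expected \cite{PLD}. Nor do we prove that $\cP$ has a unique maximizer, which is why Theorem~\ref{thm:main} is stated for limit points.

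\subsection{Connections to the Physics of Glasses}

For a single oscillator with a smoothly distributed stiffness and field, the quartic law follows from a classical count of nearly flat minima; see \cite{GC}. For the interacting model it was observed numerically in \cite{RUZLB}. The replica calculation of \cite{BLRUZ} obtains it on part of the boundary of the replica symmetric phase, where the effective field is Gaussian. Pettinari, Lerner and D\"uring \cite{PLD} recently found that the exponent on that boundary depends on $p$, while simulations inside the glass phase give the exponent $4$ for each density they consider. They note that the latter behavior has not been derived. Theorem~\ref{thm:main} establishes it for approximate ground states in the regimes listed there. We make no claim about higher local minima, such as those found by gradient descent.

The closest earlier work is the replica analysis of the glass phase by Folena and Urbani \cite{FU}. They predicted the effective oscillator and the identity $\chi=\E[1/a]$, and proposed that marginality is shared between linear modes and two-level systems. Their argument for the quartic law makes two assumptions about the field $X_Q$. The first is that its density at $0$ is positive when $k=0$. The second is that its density vanishes linearly at $0$ for every $k<0$. Under the hypotheses of Theorem~\ref{thm:general}, part (i) proves the first assumption. Part (iv) shows that the second fails at zero temperature, since the decay is faster than any power. A power law appears only after averaging over $k$. We have not found the exponents $5/8$ and $6/5$ in earlier work on this model.

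\subsection{On Marginal Stability}

For spherical models, \cite{Sel} shows that the bulk spectrum reaches zero exactly when the Parisi minimizer satisfies an endpoint identity, which holds under full RSB near maximal overlap. The counterpart of that identity here is $\Lambda=0$. Theorem~\ref{thm:general} describes a different kind of marginal state. The spectrum reaches zero and the levels of RSB accumulate at the maximal overlap, but the susceptibility $\int\lambda^{-2}\,\de\rho$ is finite. The Hessian supplies only a fraction $1-\Lambda$ of the fluctuations that stationarity requires. The rest comes from jumps between wells.

For the Sherrington--Kirkpatrick model, infinite RSB at zero temperature was proved in \cite{ACZ}; see \cite{Lop,ChenFRSB} for full RSB. The predicted divergence there is $\tau^{-1/2}$ \cite{Pankov}. Our exponent is larger because the jumps between wells can be arbitrarily short.

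\subsection{Proof Ideas}

Proposition~\ref{prop:limit} follows the strategy of \cite{Sel}. Perturbing the Parisi formula determines observables at all approximate ground states. A dilation of $x$, simplified using the stationarity conditions, then locates the spectral edge.

The main difficulty is the law of $X_Q$ near $(k,z)=(0,0)$. Oscillators with curvature at most $\lambda$ have $|k|\lesssim\lambda$ and $|z|\lesssim\lambda^{3/2}$, a region of area $\lambda^{5/2}$. But the drift in \eqref{eq:sde} repels $X$ from $0$ and its strength $\gamma$ diverges, so this region could be almost empty.

The following heuristic explains why it is not. Stationarity says that the variance of $Y$ remaining at time $Q-\tau$ is about $\tau$. Smooth responses contribute $(1-\Lambda)\tau$. A double well with $k=-d^2$ contributes about $d^2$ if its sign is undecided. This has probability of order $\sqrt\tau$, unless $d$ exceeds $d_*=1/(\gamma\sqrt\tau)$, in which case the drift has already chosen a well. Integrating over $k$ gives
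\[
\Lambda\tau\approx d_*^4\sqrt\tau,\qquad\text{so that}\qquad d_*\approx\tau^{1/8},\quad\gamma\approx\tau^{-5/8}.
\]
Thus a double well of width $d$ is depleted only for $|z|\lesssim d^4$. This is negligible within the window $|z|\lesssim d^3$ that produces soft modes.

To make this rigorous we cannot assume that $\gamma$ is regular or that its support is an interval. We use two estimates valid for every $\gamma$. Lemma~\ref{lem:var} compares the oscillator with a deterministic one, and Lemma~\ref{lem:deplete} measures how quickly a double well chooses its sign.

\subsection{Technical Preliminaries}\label{sub:prelim}

Constants $C,c>0$ may depend on the model and on $(Q,\gamma,\chi)$. We write $k_-=\max(-k,0)$ and $\Gamma(t)=\int_t^Q\gamma$, and $\sd$ denotes standard deviation.

The point $x=x_k(z)$ satisfies $z=x(k+x^2)$ and $k+x^2\ge0$. It follows that
\begin{equation}\label{eq:elem}
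k_-\le x_k(z)^2\le k_-+|z|^{2/3},\qquad a_k(z)\ge|z|^{2/3}.
\end{equation}
The function $a_k$ increases with $|z|$, and $x_k'=1/a_k$ away from $0$. Changing variables from $z$ to $x$ and integrating first in $k$ gives
\begin{equation}\label{eq:I1}
\int_\R\int_{-\ell}^{\ell}\frac{\de z\,\de k}{a_k(z)^2}=2\int_0^\infty\log\Big(1+\frac{\ell}{2x^3}\Big)\de x=\frac{4\pi}{\sqrt3}\Big(\frac\ell2\Big)^{1/3}.
\end{equation}
Since $\partial_kf_k=-x_k^2/2$, we also have, for $K\ge0$,
\begin{equation}\label{eq:I2}
\int_{-K}^\infty x_k(z)^2\,\de k=2f_{-K}(z)\le C(K^2+|z|^{4/3}).
\end{equation}

We define $\Phi_k$ by the martingale form of the Auffinger--Chen representation \cite{AC,Mou}. Let $(\cF_s)$ be generated by $B$ and by independent initial randomness, including $\kappa$. For $y\in L^4(\cF_Q)$ write $y_s=\E[y\mid\cF_s]$, and set
\begin{equation}\label{eq:rep}
\Phi_k(t,z)=\sup_y\E\Big[y(z+B_Q-B_t)-V_k(y)+\frac12\int_t^Q\gamma(s)y_s^2\,\de s\Big].
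\end{equation}
By conditioning, the value does not depend on how much initial randomness is available. Consequently
\begin{equation}\label{eq:lagr}
\begin{aligned}
\cP(Q,\gamma,\chi)&=\sup_y\big\{\E[y(h+B_Q)-V_\kappa(y)]+\cL(y)\big\},\\
\cL(y)&=\frac\chi2(\E y^2-Q)+\frac12\int_0^Q\gamma(s)(\E y_s^2-s)\,\de s.
\end{aligned}
\end{equation}
A subscript $(t,z)$ will indicate that $k$ is fixed and that \eqref{eq:sde} starts from $X_t=z$.

\begin{lemma}\label{lem:pde}
The function $\Phi_k$ is even and convex in $z$. For $t<Q$ it solves \eqref{eq:pde} and is smooth in $z$, with continuous derivatives of polynomial growth, locally uniformly in $(t,k)$. Under $\bbP_{t,z}$:
\begin{enumerate}
\item[(a)] for $t<s\le Q$, the variable $X_s$ has a density bounded by $(2\pi(s-t))^{-1/2}$;
\item[(b)] $Y=x_k(X_Q)$ attains \eqref{eq:rep}, every maximizing sequence converges to $Y$ in $L^2$, and $\E[Y\mid\cF_s]=\Phi_k'(s,X_s)$.
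\end{enumerate}
\end{lemma}

\begin{proof}
Near-maximizers in \eqref{eq:rep} have $\E y^4\le C(1+|z|^{4/3})$, locally uniformly in $k$. Hence $\Phi_k$ is locally Lipschitz in $(k,\gamma)\in\R\times L^1$, and $|\Phi_k'|\le C(1+|z|^{1/3})$. Evenness and convexity are immediate.

Suppose first that $\gamma$ is a step function, and let $\Phi$ be the Cole--Hopf solution of \eqref{eq:pde}. Given $y$, put $Z_s=z+B_s-B_t+\int_t^s\gamma(r)y_r\,\de r$. By It\^o's formula, $\Phi(t,z)$ minus the expectation in \eqref{eq:rep} equals
\begin{equation}\label{eq:verify}
\E\big[f_k(Z_Q)-yZ_Q+V_k(y)\big]+\frac12\E\int_t^Q\gamma(s)\big(y_s-\Phi'(s,Z_s)\big)^2\de s.
\end{equation}
Both terms are non-negative. They vanish at $y=Y$ because $\Phi'(s,X_s)$ is a martingale. Thus $\Phi=\Phi_k$. A general $\gamma$ is an $L^1$ limit of smaller step functions, which are uniformly bounded on compact subsets of $[0,Q)$. Interior parabolic estimates give the stated regularity, and \eqref{eq:verify} passes to the limit. The drift is locally Lipschitz before time $Q$, has sublinear growth, and is integrable in time. So \eqref{eq:sde} has a unique solution on $[t,Q]$.

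For (a), condition on the Brownian bridge of $B$ over $[t,s]$. The drift is non-decreasing in space, so $X_s$ is an increasing function of $B_s-B_t$ with slope at least $1$.

For (b), both terms of \eqref{eq:verify} tend to zero along a maximizing sequence. The second shows that $Z$ solves \eqref{eq:sde} with a vanishing error. Gronwall's inequality on $[t,Q-\eta]$, together with $\Gamma(Q-\eta)\to0$, gives $Z_Q\to X_Q$ in probability. Since $X_Q\ne0$ almost surely, the first term forces $y\to Y$ in probability. The $L^4$ bound gives convergence in $L^2$, and Fatou's lemma shows that $Y$ is optimal. The envelope theorem then gives $\Phi_k'(t,z)=\E_{t,z}Y$, and the last claim follows from the Markov property.
\end{proof}

In the same way, (b) lets us differentiate \eqref{eq:lagr} while holding $y=Y$ fixed. We will do this in $\gamma$, in $\chi$, in the coefficient of $B_Q$, and along bounded Lipschitz perturbations of $V$.

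Set $m_t=\Phi_k'(t,X_t)$ and $w_t=\Phi_k''(t,X_t)\ge0$. For $t<Q$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\de m_t=w_t\,\de B_t,\qquad \de w_t=-\gamma(t)w_t^2\,\de t+\Phi_k'''(t,X_t)\,\de B_t.
\end{equation}

Our input from spin glass theory is the Parisi formula of Panchenko \cite{Pan05,Pan18}, in the form given by Chen \cite{Chen}.

\begin{proposition}\label{prop:parisi}
Let $\Sigma\subset\R$ be finite, $U_1,\dots,U_K:\Sigma\to\R$, and $J>0$. Divide the sites into $K$ classes of size $N/K+O(1)$, and let $j(i)$ be the class of $i$. Let $j$ be $\cF_0$-measurable and uniform on $\{1,\dots,K\}$. Almost surely, for all $Q$ with $\min_\Sigma y^2<Q<\max_\Sigma y^2$,
\[
\lim_{\eta\downarrow0}\lim_{N\to\infty}\frac1N\max_{\substack{x\in\Sigma^N\\|\|x\|^2/N-Q|\le\eta}}\Big(\frac J2\langle x,Wx\rangle+\sum_iU_{j(i)}(x_i)\Big)
=\inf_{\gamma,\chi}\sup_{y}\big\{\E[JyB_Q+U_j(y)]+\cL(y)\big\}.
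\]
Here $y$ is $\Sigma$-valued, and the inner limit may be read as either $\liminf$ or $\limsup$.
\end{proposition}

\begin{proof}
Group the sites into vector spins with one coordinate from each class. At inverse temperature $\beta$, the covariance function is $\xi(R)=\beta^2J^2(\operatorname{tr}R)^2/(2K)$, which is convex. Subtract half the variance from the Hamiltonian and add $b\|x\|^2$. For this model, \cite[(1.3), Theorem 1.1 and Proposition 2.3]{Chen} give three facts. The limiting free energy is the infimum of the Parisi functional over matrix paths. It is differentiable in the field conjugate to the self-overlap matrix, and that matrix concentrates at the derivative. Finally, the infimum may be restricted to paths ending at the derivative.

The two added terms are constant up to $O(\eta N)$ on the constrained set. So every $b$, and every path whose endpoint has normalized trace $Q$, gives an upper bound on the constrained free energy. As $b$ ranges over $\R$, the limit of $\|x\|^2/N$ varies continuously and takes every value between $\min_\Sigma y^2$ and $\max_\Sigma y^2$. The $b$ that selects $Q$ gives the matching lower bound.

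Since $\nabla\xi$ is a multiple of the identity, the functional depends only on the trace of the path and is a sum of $K$ scalar functionals. Their parameters are $\chi=2b/\beta-\beta J^2Q$ and $\gamma$, which is $\beta J^2$ times a distribution function on $[0,Q]$. Replacing sums over $\Sigma$ by maxima costs at most $\beta^{-1}\log|\Sigma|$ on each side. The computation \eqref{eq:verify} puts the result in martingale form. Now let $\beta\to\infty$. Gaussian concentration, applied to overlap windows with rational endpoints, gives the almost sure statement.
\end{proof}

\subsection{Characterization of the Minimizer in the Parisi Formula}

Define
\[
u(t)=\E m_t^2,\qquad v(\tau)=\E\Var(Y\mid\cF_{Q-\tau})=u(Q)-u(Q-\tau),
\]
so that $u'(t)=\E w_t^2$. Let $\supp\gamma\subset[0,Q)$ be the support of the measure with distribution function $\gamma$.

\begin{lemma}\label{lem:min}
For each $Q>0$ a minimizer $(\gamma,\chi)$ exists. Every minimizer satisfies $u(Q)=Q$ and
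\begin{equation}\label{eq:stat}
\int_0^\tau v(s)\,\de s\le\frac{\tau^2}{2}\quad(0\le\tau\le Q),\qquad\text{with equality if }Q-\tau\in\supp\gamma.
\end{equation}
Consequently $\cL(Y)=0$, $u(r)=r$ for $0<r\in\supp\gamma$, and $v(\tau)\le2\tau$ for $\tau\le Q/2$.
\end{lemma}

\begin{proof}
For $\varepsilon\ge0$, consider a minimizer of $\cP(Q,\gamma,\chi)+\varepsilon\Gamma(0)/2$. Varying $\chi$ gives $u(Q)=Q$. Adding a multiple of $1_{[r,Q)}$ to $\gamma$ gives
\[
g(r):=\int_r^Q(u(t)-t+\varepsilon)\,\de t\ge0.
\]
Scaling $\gamma$ gives $\int g\,\de\gamma=0$, so $g$ vanishes on $\supp\gamma$. At positive points of the support we therefore have $u(r)=r-\varepsilon$ and $u'(r)\le1$. For $\varepsilon=0$ this proves \eqref{eq:stat} and its first two consequences. The third follows from $\tau v(\tau)\le\int_\tau^{2\tau}v$.

It remains to prove existence. Constant choices of $y$ in \eqref{eq:lagr}, with $y^2\in\{0,Q,2Q\}$, give
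\[
\cP(Q,\gamma,\chi)\ge\tfrac Q2|\chi+\Gamma(0)|-C.
\]
So for $\varepsilon>0$, minimizing sequences have $\chi_n$ and $\Gamma_n(0)$ bounded. Along a subsequence, $\chi_n\to\chi$ and $\gamma_n\,\de t\to\gamma\,\de t+b\delta_Q$ weakly. By \eqref{eq:lagr}, $\liminf\cP(Q,\gamma_n,\chi_n)\ge\cP(Q,\gamma,\chi+b)$. Hence the penalized problem has a minimizer.

For this minimizer $g'(0)<0$, so $0\notin\supp\gamma$. If $\gamma\ne0$ and $r_0=\min\supp\gamma$, then \eqref{eq:ito} gives
\[
\Gamma(0)=\int(Q-r)\,\de\gamma(r)\le\int\big(u(Q)-u(r)\big)\de\gamma(r)=\int_{r_0}^Q\gamma\,\E w_t^2\,\de t\le\E w_{r_0}\le\sqrt{u'(r_0)}\le1.
\]
This bound is uniform in $\varepsilon$. The same compactness argument as $\varepsilon\downarrow0$ produces a minimizer for $\varepsilon=0$.
\end{proof}

\section{Proofs of Main Results}

Subsections~\ref{sub:law}--\ref{sub:hess} prove Proposition~\ref{prop:limit}. The remaining subsections prove Theorem~\ref{thm:general}.

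\subsection{The Empirical Law at Approximate Ground States}\label{sub:law}

Almost surely $\|W\|\le3$ for large $N$. Since $\max H_N\ge0$, approximate ground states satisfy $\sum_ix_i^4\le CN$.

\begin{lemma}\label{lem:law}
In the setting of Proposition~\ref{prop:limit}, $Q$ maximizes $\cP$, the empirical law of $(\kappa_i,x_i)$ converges to that of $(\kappa,Y)$, and
\begin{equation}\label{eq:virial}
2\E[YB_Q]=\E[\kappa Y^2+Y^4-hY].
\end{equation}
\end{lemma}

\begin{proof}
To apply Proposition~\ref{prop:parisi}, we sort the sites by stiffness and replace $\kappa_i$ by one of $K$ quantiles of $p$. For fixed $\Sigma$, the resulting error on either side vanishes as $K\to\infty$.

\emph{Lower bound.} Fix any $Q>0$, with its minimizer and optimizer $Y$. Since $\cL(Y)=0$, we have $\cP(Q)=\E[Y(h+B_Q)-V_\kappa(Y)]$. Let $y$ be $(1-\eta)m_{Q-\eta}$ rounded toward zero onto a finite grid, with $L^2$ error at most $\eta\sqrt{\eta/2}$. The function $v_y(s)=\E\Var(y\mid\cF_{Q-s})$ vanishes for $s\le\eta$, and
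\[
\sqrt{v_y}\le(1-\eta)\sqrt v+\eta\sqrt{\eta/2}.
\]
By \eqref{eq:stat} and Minkowski's inequality, $\int_0^\tau v_y\le\tau^2/2$ for all $\tau\le Q$.

Put $Q'=\E y^2<Q$. Use $y$ as a competitor on the interval $[Q-Q',Q]$, of length $Q'$, with $\cF_{Q-Q'}$ as initial randomness. For every pair $(\gamma',\chi')$ at self-overlap $Q'$,
\[
\cL(y)=\frac12\int\de\gamma'(r)\int_0^{Q'-r}(s-v_y(s))\,\de s\ge0.
\]
Proposition~\ref{prop:parisi} therefore gives
\[
\liminf_{N\to\infty}\max H_N/N\ge\E[y(h+B_Q-B_{Q-Q'})-V_\kappa(y)].
\]
The right side tends to $\cP(Q)$ as $\eta\downarrow0$. Hence $\liminf\max H_N/N\ge\sup\cP$.

\emph{Upper bound.} Now let $x=x^N$ and $Q$ be as in the statement, and let $\phi$ be bounded and Lipschitz. Round $x$ toward zero onto $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. This moves $x$ by at most $C\eta\sqrt N$ and does not increase $\sum_ix_i^4$. Any limit point $\tilde Q$ of the new self-overlap lies in $[Q-C\eta,Q]$. Apply Proposition~\ref{prop:parisi} at $\tilde Q$, with $\chi$ and the restriction of $\gamma$, and let $\eta\downarrow0$. We get
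\begin{multline*}
\limsup_{N\to\infty}\frac1N\Big(H_N(x)+\frac{\varepsilon_1}2\langle x,Wx\rangle+\varepsilon_2\sum_i\phi(\kappa_i,x_i)\Big)\\
\le\sup_y\Big\{\E\big[y(h+(1+\varepsilon_1)B_Q)-V_\kappa(y)+\varepsilon_2\phi(\kappa,y)\big]+\cL(y)\Big\}\\
=\cP(Q)+\varepsilon_1\E[YB_Q]+\varepsilon_2\E\phi(\kappa,Y)+o(|\varepsilon_1|+|\varepsilon_2|).
\end{multline*}
Only countably many choices of $(\eta,K,\phi,\varepsilon_1,\varepsilon_2)$ are needed, so one almost sure event covers all sequences.

Taking $\varepsilon_1=\varepsilon_2=0$ shows that $H_N(x)/N\to\cP(Q)=\sup\cP$. Small $\varepsilon_1,\varepsilon_2$ of either sign then give convergence of the empirical law, and $\langle x,Wx\rangle/(2N)\to\E[YB_Q]$. The linear and quadratic site terms converge by uniform integrability. Subtracting them from the total energy shows that $N^{-1}\sum_ix_i^4\to\E Y^4$. Thus
\[
H_N(sx)/N\to s^2\E[YB_Q]+\E[hsY-V_\kappa(sY)]
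\]
for every $s$. The limit is maximal at $s=1$, which gives \eqref{eq:virial}.
\end{proof}

\subsection{Two Estimates for a Single Oscillator}

At time $t$, the remaining drift acts like a reduction of the stiffness to
\[
k_t=k-\Gamma(t).
\]
The estimates below express this without any assumption on the growth of $\gamma$.

\begin{lemma}\label{lem:var}
Let $\tau=Q-t>0$, $x_0=x_{k_t}(z)$ and $a_0=a_{k_t}(z)$.
\begin{enumerate}
\item[(a)] $|\Phi_k'(t,z)|\le C\big(\sqrt{(k_t)_-}+|z|^{1/3}+\tau^{1/6}\big)$.
\item[(b)] If $k_t\le-d^2$ and $d^3\ge4\sqrt\tau$, then $\E_{t,z}Y^2\ge d^2/4$.
\item[(c)] $\Var_{t,z}(Y)\le256\,\tau/a_0^2+16\,x_0^2\,e^{-z^2/(2\tau)}$.
\item[(d)] For fixed $k$ and $z_0\ne0$, we have $\limsup_{t\uparrow Q,\,z\to z_0}\Var_{t,z}(Y)/\tau\le a_k(z_0)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry assume $z\ge0$ and $z_0>0$. The constant competitor $x_0$ gives $\Phi_k(t,z)\ge f_{k_t}(z)$. Evaluating \eqref{eq:rep} at $Y$ and using $\E m_s^2\le\E Y^2$ gives
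\[
\Phi_k(t,z)\le\E[zY-V_{k_t}(Y)]+\sqrt\tau\,\sd(Y).
\]
Therefore
\begin{equation}\label{eq:deficit}
\E F(Y)\le\sqrt\tau\,\sd(Y),\qquad F(y):=f_{k_t}(z)-zy+V_{k_t}(y)=(y-x_0)^2\Big(\frac{(y+x_0)^2}4+\frac{k_t+x_0^2}2\Big).
\end{equation}
In particular $F(y)\ge(y^2-x_0^2)^2/4$, so $s=\sqrt{\E Y^2}$ satisfies $(s^2-x_0^2)^2\le4\sqrt\tau\,s$. This gives $s\le C(x_0+\tau^{1/6})$, and (a) follows from \eqref{eq:elem}. In (b) we have $x_0\ge d$. If $s<d/2$, then $9d^4/16\le2\sqrt\tau\,d$, contrary to $d^3\ge4\sqrt\tau$.

For (c), note that $F(y)\ge F(|y|)\ge a_0(|y|-x_0)^2/8$, and that
\[
(y-x_0)^2\le2(|y|-x_0)^2+8x_0^2\,1_{y<0}.
\]
The drift is non-negative while $X\ge0$, so the reflection principle gives $\bbP_{t,z}(Y<0)\le e^{-z^2/(2\tau)}$. By \eqref{eq:deficit},
\[
\Var(Y)\le\frac{16\sqrt\tau}{a_0}\sd(Y)+8x_0^2e^{-z^2/(2\tau)}.
\]
The first term on the right is at most $\Var(Y)/2+128\tau/a_0^2$, which proves (c).

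For (d), fix $z_1\in(0,z_0)$ and put $\tilde Y=x_k(\max(X_Q,z_1))$. The sign of the drift gives $\bbP_{t,z}(X_Q<z_1)\le e^{-c/\tau}$ for $z$ near $z_0$. Fourth moments are bounded, so $\|Y-\tilde Y\|_2=o(\sqrt\tau)$. The variable $\tilde Y$ is a Lipschitz function of $X_Q$ with constant $1/a_k(z_1)$. Since $X_Q=z+B_Q-B_t+\int_t^Q\gamma m_s\,\de s$ and $\sd(m_s)\le\sd(Y)$,
\[
\sd(Y)\le\frac{\sqrt\tau+\Gamma(t)\sd(Y)}{a_k(z_1)}+o(\sqrt\tau).
\]
Now use $\Gamma(t)\to0$ and let $z_1\uparrow z_0$.
\end{proof}

\begin{lemma}\label{lem:deplete}
Let $Q/2\le t_0<t\le Q$ and $\tau=Q-t_0$, and suppose $t-t_0\ge\eta\tau$ for some $\eta\in(0,1]$. Suppose also that $k_t\le-d^2$, $d^3\ge4\sqrt\tau$, and $b:=\gamma(t_0)d/2>0$. Then
\[
\E_k\,e^{-X_t^2/(4\tau)}\le\frac{C}{\eta b}\exp\Big(-\frac{\eta^2b^2\tau}{16}\Big).
\]
\end{lemma}

\begin{proof}
For $s\in[t_0,t)$ we have $k_s\le k_t$. By \eqref{eq:ito} and Lemma~\ref{lem:var}(b),
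\[
\Phi_k''(s,z)\ge\E_{s,z}\int_s^Q\gamma w_r^2\,\de r\ge\gamma(t_0)\Var_{s,z}(Y)\ge\gamma(t_0)\Big(\frac{d^2}4-\Phi_k'(s,z)^2\Big).
\]
Since $\Phi_k'(s,0)=0$, comparison with the corresponding ODE gives $\Phi_k'(s,z)\ge\frac d2\tanh(bz)$ for $z\ge0$. So the drift points away from $0$ with magnitude at least $b\tanh(b|z|)$.

Put $\psi(z)=\cosh(bz)^{-\theta}$ with $\theta=\eta/4$. Then
\[
\frac{\frac12\psi''+\gamma\Phi_k'\psi'}{\psi}\le\Big(\frac{\theta^2}2-\theta\Big)b^2\tanh^2(bz)-\frac{\theta b^2}{2\cosh^2(bz)}\le-\frac{\theta b^2}2.
\]
Hence $\E_k\psi(X_t)\le e^{-\theta\eta b^2\tau/2}\,\E_k\psi(X_{t_0})$. By Lemma~\ref{lem:pde}(a), the last expectation is at most $C/(\theta b)$. Finally $e^{-z^2/(4\tau)}\le e^{\theta^2b^2\tau}\psi(z)$, and $\theta^2-\theta\eta/2=-\eta^2/16$.
\end{proof}

\subsection{The Hessian Spectrum}\label{sub:hess}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
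The first assertions are in Lemma~\ref{lem:law}.

\emph{The identity for $\chi$.} By \eqref{eq:ito}, $\E w_t=\Delta+\int_t^Q\gamma u'$, where $\Delta=\lim_{t\uparrow Q}\E w_t$. Hence
\[
\E[YB_Q]=\int_0^Q\E w_t\,\de t=Q\Delta+\int_0^Qt\gamma u'\,\de t.
\]
Since $X_Q=(\kappa-\chi)Y+Y^3$, the right side of \eqref{eq:virial} equals
\[
\chi Q+\E[Y(X_Q-h)]=\chi Q+\E[YB_Q]+\int_0^Q\gamma u\,\de t.
\]
Combining these identities and integrating by parts,
\[
(\chi-\Delta)Q=\int_0^Q\gamma\,(tu'-u)\,\de t=\int\Big(Q^2-ru(r)-2\int_r^Qu\Big)\de\gamma(r).
\]
The last integrand vanishes on $\supp\gamma$ by Lemma~\ref{lem:min}. Thus $\chi=\Delta$.

Two solutions of \eqref{eq:sde} driven by the same $B$ never move closer together. Taking difference quotients in $\Phi_k'(t,z)=\E_{t,z}x_k(X_Q)$ and using Fatou's lemma, we find
\[
w_t\ge\E[1/a\mid\cF_t].
\]
So $\Delta\ge\E[1/a]$, and $v(\tau)/\tau\ge\E\big(\E[1/a\mid\cF_{Q-\tau}]^2\big)$. Since \eqref{eq:stat} gives $\liminf_{\tau\downarrow0}v(\tau)/\tau\le1$, martingale convergence yields $\Lambda\ge0$. In the other direction,
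\[
\Delta=\lim_{\tau\downarrow0}\frac{\E[Y(B_Q-B_{Q-\tau})]}{\tau}\le\limsup_{\tau\downarrow0}\E\sqrt{\Var(Y\mid\cF_{Q-\tau})/\tau}\le\E[1/a].
\]
The last step uses Lemma~\ref{lem:var}(d), with uniform integrability supplied by $v(\tau)\le2\tau$. Hence $\chi=\E[1/a]$.

\emph{The bound on $\Lambda$.} Given $k$, the density of $X_Q$ is at most $1/(2\ell)$, where $\ell=\sqrt{\pi Q/2}$. Since $a_k^{-2}$ decreases in $|z|$, its mean is at most its average over $[-\ell,\ell]$. So \eqref{eq:I1} gives
\[
\E[a^{-2}]\le\frac{2\pi}{\sqrt3}\,\|p\|_\infty(\pi Q)^{-1/3}.
\]
Cubing proves the last part of \eqref{eq:identities}, because $8\pi^2/3^{3/2}<16$.

\emph{The spectrum.} The diagonal of $M(x)$ depends on $W$, so we use a uniform estimate as in \cite{Sub}. Fix $\zeta$ in the upper half-plane, a real diagonal matrix $D$, and a set $S$ of sites. The quantity $N^{-1}\sum_{i\in S}(D-W-\zeta)^{-1}_{ii}$ is a $C_\zeta/N$-Lipschitz function of the standard Gaussians defining $W$. A fixed deviation from its mean therefore has probability at most $e^{-cN^2}$. This allows a union bound over all $S$ and all $D$ with entries in a finite grid. The matrix $\operatorname{diag}(\kappa_i+3x_i^2)$ differs from such a $D$ by a matrix of small norm plus one of small relative rank. The means are given asymptotically by Pastur's equation \cite{Pas}.

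It follows that $\rho$ and $\rho_\theta$ exist, since $a$ has no atoms. Their Stieltjes transforms satisfy
\begin{equation}\label{eq:pastur}
G(\zeta)=\E\frac1{\chi+a-\zeta-G(\zeta)},\qquad G_\theta(\zeta)=\E\frac{1_{a\le\theta}}{\chi+a-\zeta-G(\zeta)}.
\end{equation}
The first equation has a unique solution in the upper half-plane, and it defines the free convolution.

For $\alpha>0$ put $s(\alpha)=\alpha-\chi+\E(a+\alpha)^{-1}$. We have shown that $s(0+)=0$ and $s'(\alpha)=1-\E(a+\alpha)^{-2}>0$. So $s$ is a bijection of $(0,\infty)$ with analytic inverse $\alpha(s)$. For $\zeta=-s$ just above the negative axis, $\E(a+\alpha(s))^{-1}$ lies in the upper half-plane and solves \eqref{eq:pastur}. Thus $G$ extends analytically to $(-\infty,0)$ with real values, and $\rho$ is supported on $[0,\infty)$. With $\rho_\infty=\rho$, we obtain
\begin{equation}\label{eq:stieltjes}
\int\frac{\rho_\theta(\de\lambda)}{\lambda+s}=\E\frac{1_{a\le\theta}}{a+\alpha(s)},\qquad s>0,\quad0<\theta\le\infty.
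\end{equation}
Differentiating gives $\int(\lambda+s)^{-2}\de\rho=\alpha'(s)-1$, which tends to $1/\Lambda-1$ as $s\downarrow0$.
\end{proof}

\subsection{Upper Bound on the Order Parameter}

\begin{proposition}\label{prop:upper}
If $\Lambda>0$, then $\gamma(Q-\tau)\le C\tau^{-5/8}$ for all $\tau\in(0,Q]$.
\end{proposition}

\begin{proof}
Suppose not. Since $\gamma$ is constant on each gap in its support, there is a sequence $\tau\downarrow0$ with
\[
t_0=Q-\tau\in\supp\gamma,\qquad \gamma_0:=\gamma(t_0),\qquad \gamma_0\tau^{5/8}\to\infty.
\]
Fix $\theta\in(0,1)$, and put $s=\theta\tau$ and $t=Q-s$. We claim that along this sequence
\begin{equation}\label{eq:claim}
\limsup v(s)/s\le1-\Lambda.
\end{equation}
Granting this, we use equality in \eqref{eq:stat}, the bound $v(\theta\tau)/\tau\le2$, and Fatou's lemma to obtain
\[
\frac12=\limsup\int_0^1\frac{v(\theta\tau)}{\tau}\,\de\theta\le\frac{1-\Lambda}2.
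\]
This contradicts $\Lambda>0$.

To prove \eqref{eq:claim}, write $v(s)/s=\E R$ with $R=\Var(Y\mid\cF_t)/s$, and fix $\ell>0$. On the event $|X_t|>\ell$, Lemma~\ref{lem:var}(c) and \eqref{eq:elem} bound $R$ by a constant depending on $\ell$. Lemma~\ref{lem:var}(d) gives $\limsup R\le a^{-2}$ almost surely. So this event contributes at most $1-\Lambda+o(1)$.

On the event $|X_t|\le\ell$ we use Lemma~\ref{lem:var}(c) again. The pair $(k_t,X_t)$ has a uniformly bounded joint density. By \eqref{eq:I1}, the first term of that bound contributes at most $C\ell^{1/3}$. Since $\ell$ is arbitrary, it remains to show that
\begin{equation}\label{eq:jumps}
\E\big[x_{k_t}(X_t)^2e^{-X_t^2/(2\tau)}\big]=o(\tau).
\end{equation}
Let $d_0^3=4\sqrt\tau$. By \eqref{eq:I2}, the contribution of $k_t>-d_0^2$ is at most
\[
C\int_\R(d_0^4+|z|^{4/3})e^{-z^2/(2\tau)}\de z\le C\tau^{7/6}.
\]
If $k_t=-d^2$ with $d\ge d_0$, then \eqref{eq:elem} bounds the integrand in \eqref{eq:jumps} by $Cd^2e^{-X_t^2/(4\tau)}$. Apply Lemma~\ref{lem:deplete} with $\eta=1-\theta$, and integrate over $k$ using $|\de k|=2d\,\de d$. This contribution is at most
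\[
C_\theta\int_0^\infty\frac{d^3}{\gamma_0d}\,e^{-c_\theta\gamma_0^2d^2\tau}\,\de d\le C_\theta\gamma_0^{-4}\tau^{-3/2}=C_\theta\,\tau\,(\gamma_0\tau^{5/8})^{-4}=o(\tau).\qedhere
\]
\end{proof}

\subsection{The Quartic Law}

From now on we assume the hypotheses of Theorem~\ref{thm:general}, and write $d=\sqrt{k_-}$. Proposition~\ref{prop:upper} gives $\sqrt{\Gamma(Q-s)}\le Cs^{3/16}\le Cs^{1/6}$. So Lemma~\ref{lem:var}(a) becomes
\begin{equation}\label{eq:drift}
|\Phi_k'(Q-s,z)|\le C(d+|z|^{1/3}+s^{1/6}).
\end{equation}
Proposition~\ref{prop:upper} also gives
\[
I(r,\sigma):=\int_\sigma^Q\frac{\gamma(Q-s)}{r+\sqrt s}\,\de s\le Cr^{-1/4}.
\]
The next lemma shows that the drift does not empty a window of width $r\gg d^4$.

\begin{lemma}\label{lem:persist}
\begin{enumerate}
\item[(a)] There is $c>0$ such that $\bbP_k(|X_{Q-\sigma}|\le r)\ge cr$ whenever $|k|\le1$, $0<r\le c$, $0\le\sigma\le2r^2$ and $d\,I(r,\sigma)\le c$.
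\item[(b)] There is $p_*\in(0,\infty)$ such that $\bbP_k(|X_Q|\le r)/(2r)\to p_*$ whenever $k\to0$, $r\to0$ and $d\,r^{-1/4}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $4r^2\le\tau_1\le Q/2$. For $s\in(\sigma,\tau_1]$ put $\Psi(s,z)=\bbP(|z+B_{s-\sigma}|\le r)$. By It\^o's formula,
\begin{equation}\label{eq:duhamel}
\bbP(|X_{Q-\sigma}|\le r)-\E\Psi(\tau_1,X_{Q-\tau_1})=\int_\sigma^{\tau_1}\gamma(Q-s)\,\E\big[\Psi'(s,X_{Q-s})\,\Phi_k'(Q-s,X_{Q-s})\big]\de s.
\end{equation}
This holds under $\bbP_k$ and under each $\bbP_{Q-\tau_1,z}$. Let $\varphi_s$ be the centered Gaussian density of variance $s$, so that $\Psi'(s,z)=\varphi_{s-\sigma}(z+r)-\varphi_{s-\sigma}(z-r)$. If $s\le4r^2$, bound these two terms separately. If $s>4r^2$, then $s-\sigma\ge s/2$, and we write the difference as an integral of $\varphi_{s-\sigma}'$. In both cases \eqref{eq:drift} gives
\[
\gamma(Q-s)\int_\R|\Psi'\,\Phi_k'|\,\de z\le Cr\,T(s),\qquad T(s):=\gamma(Q-s)\Big(\frac{d}{r+\sqrt s}+s^{-1/3}\Big).
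\]
The function $T$ is non-increasing. Because $5/8+1/3<1$,
\begin{equation}\label{eq:T}
\int_\sigma^{\tau_1}T(s)\,\de s\le d\,I(r,\sigma)+C\tau_1^{1/24}.
\end{equation}

For (a), start from $X_{Q-\tau_1}=z$ with $|z|\le\sqrt{\tau_1}$. Then $\Psi(\tau_1,z)\ge c'r/\sqrt{\tau_1}$ for an absolute constant $c'>0$. The density of $X_{Q-s}$ is at most $(\tau_1-s)^{-1/2}$, which increases with $s$. By Chebyshev's integral inequality and \eqref{eq:T}, the right side of \eqref{eq:duhamel} has absolute value at most
\[
\frac{Cr}{\sqrt{\tau_1}}\big(d\,I(r,\sigma)+\tau_1^{1/24}\big).
\]
Fix $\tau_1$ and $c$ so small that this is at most half of $c'r/\sqrt{\tau_1}$. The drift is locally bounded up to time $Q-\tau_1$, uniformly in $|k|\le1$. So Girsanov's theorem bounds $\bbP_k(|X_{Q-\tau_1}|\le\sqrt{\tau_1})$ below by a positive constant, and (a) follows.

For (b), take $\sigma=0$ and work under $\bbP_k$. The density of $X_{Q-s}$ is now at most $(\pi Q)^{-1/2}$, so
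\[
\Big|\frac{\bbP_k(|X_Q|\le r)}{2r}-\frac{\E_k\Psi(\tau_1,X_{Q-\tau_1})}{2r}\Big|\le C\big(d\,r^{-1/4}+\tau_1^{1/24}\big).
\]
By Lemma~\ref{lem:pde}, the law of $X_{Q-\tau_1}$ is weakly continuous in $k$. So the second fraction tends to $\E_0\varphi_{\tau_1}(X_{Q-\tau_1})$. All limit points of the first fraction lie within $C\tau_1^{1/24}$ of this number. Letting $\tau_1\downarrow0$ shows that a finite limit exists, and it is positive by (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i) and (ii)]
The event $a\le\lambda$ has positive probability only for $-\lambda/2<k<\lambda$. Write $k=\lambda(1-3y)$ with $0<y<1/2$. The event is then $Y^2\le\lambda y$, or equivalently
\[
|X_Q|\le r:=\lambda^{3/2}\sqrt y\,(1-2y).
\]
For fixed $y$ we have $d\,r^{-1/4}=O(\lambda^{1/8})$, so Lemma~\ref{lem:persist}(b) applies. The density bound for $X_Q$ justifies dominated convergence, and we obtain
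\begin{equation}\label{eq:curv}
\bbP(a\le\lambda)\sim6\,p(\chi)\,p_*\,\lambda^{5/2}\int_0^{1/2}\sqrt y\,(1-2y)\,\de y=\frac{2\sqrt2}5\,p(\chi)\,p_*\,\lambda^{5/2}.
\end{equation}

It remains to pass from curvatures to eigenvalues; see \cite{LS} for the analogous phenomenon with an independent diagonal. Differentiate \eqref{eq:stieltjes} twice, using $\alpha''=-2(\alpha')^3\,\E(a+\alpha)^{-3}$. This gives
\[
\int\frac{\rho_\theta(\de\lambda)}{(\lambda+s)^3}=(\alpha')^2\,\E\frac{1_{a\le\theta}}{(a+\alpha)^3}+(\alpha')^3\,\E\frac1{(a+\alpha)^3}\,\E\frac{1_{a\le\theta}}{(a+\alpha)^2}.
\]
As $s\downarrow0$ we have $\alpha'\to1/\Lambda$ and $\alpha\sim s/\Lambda$. By \eqref{eq:curv}, $\E(a+\alpha)^{-3}$ is asymptotic to a positive multiple of $\alpha^{-1/2}$, and the event $a>\theta$ contributes only $O(1)$ to it. Hence
\[
\int\frac{\rho_\theta(\de\lambda)}{(\lambda+s)^3}\sim\big(\Lambda+\E[a^{-2};a\le\theta]\big)\,\E\frac1{(\Lambda a+s)^3}.
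\]
Karamata's Tauberian theorem for Stieltjes transforms \cite[Section 1.7]{BGT}, applied at the origin, now gives
\[
\rho_\theta([0,\lambda])\sim\big(\Lambda+\E[a^{-2};a\le\theta]\big)\,\bbP(\Lambda a\le\lambda).
\]
The prefactor equals $1$ for $\theta=\infty$, which proves (i). It tends to $\Lambda$ as $\theta\downarrow0$, which proves (ii).
\end{proof}

\subsection{Two-Level Systems}

\begin{proof}[Proof of Theorem~\ref{thm:general}(iii)]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, fix a small $\varepsilon>0$. Suppose that $\gamma(Q-\tau)\le\varepsilon\tau^{-5/8}$ for some $\tau$ that is small depending on $\varepsilon$. The constants below do not depend on $\varepsilon$ or $\tau$. By monotonicity of $\gamma$,
\[
I(\sqrt\tau,2\tau)\le\int_\tau^\infty\min\big(\varepsilon\tau^{-5/8},Cs^{-5/8}\big)\frac{\de s}{\sqrt s}\le C\varepsilon^{1/5}\tau^{-1/8}.
\]
Put $d_1=c_1\varepsilon^{-1/5}\tau^{1/8}$ for a small constant $c_1$, and let $k=-d^2$ with $d\le d_1$. Lemma~\ref{lem:persist}(a) gives
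\[
\bbP_k(|X_{Q-2\tau}|\le\sqrt\tau)\ge c\sqrt\tau.
\]

Start from such a point at time $Q-2\tau$. Up to time $Q-\tau$, and while $|X|\le10\sqrt\tau$, \eqref{eq:drift} bounds the drift by $C\varepsilon^{4/5}\tau^{-1/2}\le\tau^{-1/2}$. So $X_{Q-\tau}$ takes each sign with probability at least $c$. The final value $X_Q$ has that same sign with probability at least $1/2$, by symmetry after a visit to $0$. Since $|Y|\ge d$, the conditional variance of $Y$ is at least $cd^2$.

The density $p$ is bounded below near $\chi$, so
\[
v(2\tau)\ge c\sqrt\tau\int_{-d_1^2}^0|k|\,\de k\ge c\,\varepsilon^{-4/5}\tau.
\]
For small enough $\varepsilon$, this contradicts $v(2\tau)\le4\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(iv)]
The potential $V_k(y)-zy$ has two local minima exactly when $k=-d^2<0$ and $|z|<2d^3/3^{3/2}$. The derivative of the splitting in $|z|$ is the distance between these minima, which lies in $[\sqrt3\,d,2d]$. So the splitting lies between $d|z|$ and $2d|z|$. By Proposition~\ref{prop:limit}, the empirical law of $(\kappa_i-\chi,z_i)$ converges to the law of $(k,X_Q)$, which has a density. Thus $n(\varepsilon)$ exists and is the corresponding probability for $(k,X_Q)$.

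For the lower bound, take $d\in[\delta\varepsilon^{1/5},2\delta\varepsilon^{1/5}]$ and $r=\varepsilon/(2d)$, where $\delta$ is a small constant. Then $r=o(d^3)$ and $d\,r^{-1/4}\le C\delta^{5/4}$. Lemma~\ref{lem:persist}(a) gives $\bbP_k(|X_Q|\le r)\ge c\varepsilon^{4/5}$. These values of $k$ have probability at least $c\varepsilon^{2/5}$, so $n(\varepsilon)\ge c\varepsilon^{6/5}$.

For the upper bound, let $r$ be small with $r\le d^4$, so that $d^3\ge4r$. Apply Lemma~\ref{lem:deplete} with $t=Q$, $\tau=r^2$ and $\eta=1$. By part (iii), $br\ge c\,d\,r^{-1/4}\ge c$. Hence
\begin{equation}\label{eq:hole}
\bbP_k(|X_Q|\le r)\le Cr\exp(-c\,d^2r^{-1/2}),
\end{equation}
which proves the second assertion of (iv). A splitting of at most $\varepsilon$ requires $|X_Q|\le\varepsilon/d$. Use the density bound for $d\le\varepsilon^{1/5}$, and \eqref{eq:hole} with $r=\varepsilon/d$ for larger $d$. This gives
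\[
n(\varepsilon)\le C\int_0^\infty\frac\varepsilon d\,\exp\big(-c(d^5/\varepsilon)^{1/2}\big)\,d\,\de d\le C\varepsilon^{6/5}.\qedhere
\]
\end{proof}

\section{Weak Coupling and Strong Fields}

We now check the hypotheses of Theorem~\ref{thm:general} in the three cases of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every subsequence of approximate ground states has a further subsequence with $\|x^N\|^2/N\to q<\infty$. After rescaling to unit coupling, the self-overlap is $Q=q/J$. The stiffness density becomes $Jp(J\,\cdot)$, which is continuous and positive on $(0,L)$ for $L=1/J$. If $q>0$, Proposition~\ref{prop:limit} gives
\begin{equation}\label{eq:check}
(1-\Lambda)^3<\frac{16J^4\|p\|_\infty^3}{q},\qquad 0<\chi\le\sqrt{1-\Lambda}\le1.
\end{equation}
It suffices to prove that $q>0$, $\Lambda>0$ and $\chi<L$.

\emph{Cases (a) and (b).} In the original variables, constant vectors give $\max H_N/N\ge f_1(h)-o(1)$. Since $\kappa_i\ge0$ and $\|W\|\le3$, it follows that
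\[
f_1(h)\le\tfrac32Jq+|h|\sqrt q.
\]
If $h\ne0$ then $f_1(h)>0$, so $q\ge c(h)>0$ uniformly in $J\le1$. If $J$ is fixed and $|h|\to\infty$, then $f_1(h)\asymp|h|^{4/3}$, so $q\to\infty$. In both cases \eqref{eq:check} completes the proof.

\emph{Case (c).} We first show $q>0$. About $\delta N$ sites have $\kappa_i\le\delta$. The Sherrington--Kirkpatrick ground state energy is positive, so there is a sign vector $\sigma$ on these sites with $\langle\sigma,W\sigma\rangle\ge c\delta^{3/2}N$. Choose its overall sign to make the field term non-negative. Then
\[
H_N(t\sigma)/N\ge\tfrac12t^2(cJ\delta^{3/2}-\delta^2)-\tfrac14\delta t^4-o(1).
\]
This is bounded below by a positive constant if $\delta$, and then $t$, are small. Hence $q>0$.

Since $\chi\le1<L$, it remains by \eqref{eq:check} to show that $L^3Q\ge16$. Suppose instead that $L^3Q<16$. Put $\bar k=Lk$, $\bar a=La$ and $\bar\chi=L\chi$, so that $\bar k$ is uniform on $[-\bar\chi,L^2-\bar\chi]$. Let $\mu(k)=\max(k,-2k)$. Then $a=\mu(k)+3(Y^2-k_-)\ge\mu(k)$. The identities $\chi=\E[1/a]$ and $Q=\E Y^2$ become
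\[
\int\E_k[1/\bar a]\,\de\bar k=\bar\chi,\qquad
\int\E_k[\bar a-\mu(\bar k)]\,\de\bar k=3L^3Q-\tfrac32\bar\chi^2<48-\tfrac32\bar\chi^2.
\]
In particular $\bar\chi<6$. Add the first identity to $1/16$ times the second. This gives
\begin{equation}\label{eq:final}
3+\bar\chi-\tfrac3{32}\bar\chi^2>\int_{-\bar\chi}^{94}\psi(\mu(\bar k))\,\de\bar k,
\end{equation}
where we used $L^2\ge100$, and
\[
\psi(m)=\inf_{y\ge m}\Big(\frac1y+\frac{y-m}{16}\Big)=
\begin{cases}1/2-m/16,&0\le m\le4,\\ 1/m,&m\ge4.\end{cases}
\]
The integral over $[0,94]$ equals $3/2+\log(47/2)>4.65$. If $\bar\chi\ge2$, the integral over $[-\bar\chi,0]$ equals $3/4+\frac12\log(\bar\chi/2)$. The two sides of \eqref{eq:final} therefore satisfy the following bounds.
\[
\begin{array}{c|c|c}
&\text{left side}&\text{right side}\\\hline
\bar\chi\le2&\le4.625&>4.65\\
2\le\bar\chi\le3.5&<5.36&>5.40\\
\bar\chi\ge3.5&\le17/3&>5.67
\end{array}
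\]
Each row contradicts \eqref{eq:final}. So $L^3Q\ge16$ and $\Lambda>0$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AC} A.~Auffinger and W.-K.~Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335 (2015).

\bibitem{ACZ} A.~Auffinger, W.-K.~Chen and Q.~Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.} 73 (2020).

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BLRUZ} E.~Bouchbinder, E.~Lerner, C.~Rainone, P.~Urbani and F.~Zamponi. Low-frequency vibrational spectrum of mean-field disordered systems. \emph{Phys. Rev. B} 103, 174202 (2021).

\bibitem{Chen} H.-B.~Chen. On the self-overlap in vector spin glasses. arXiv:2311.09880.

\bibitem{ChenFRSB} H.-B.~Chen. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032.

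\bibitem{FU} G.~Folena and P.~Urbani. Marginal stability of soft anharmonic mean field spin glasses. arXiv:2106.16221.

\bibitem{GC} V.~Gurarie and J.~T.~Chalker. Bosonic excitations in random media. \emph{Phys. Rev. B} 68, 134207 (2003).

\bibitem{GPS} V.~L.~Gurevich, D.~A.~Parshin and H.~R.~Schober. Anharmonicity, vibrational instability, and the boson peak in glasses. \emph{Phys. Rev. B} 67, 094203 (2003).

\bibitem{KH} R.~K\"uhn and U.~Horstmann. Random matrix approach to glassy physics: low temperatures and beyond. \emph{Phys. Rev. Lett.} 78, 4067 (1997).

\bibitem{LS} J.~O.~Lee and K.~Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. \emph{Probab. Theory Related Fields} 164 (2016).

\bibitem{LDB} E.~Lerner, G.~D\"uring and E.~Bouchbinder. Statistics and properties of low-frequency vibrational modes in structural glasses. \emph{Phys. Rev. Lett.} 117, 035501 (2016).

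\bibitem{Lop} P.~Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756.

\bibitem{Mou} J.-C.~Mourrat. Un-inverting the Parisi formula. arXiv preprint, 2023.

\bibitem{Pan05} D.~Panchenko. Free energy in the generalized Sherrington--Kirkpatrick mean field model. \emph{Rev. Math. Phys.} 17 (2005).

\bibitem{Pan18} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46 (2018).

\bibitem{Pankov} S.~Pankov. Low-temperature solution of the Sherrington--Kirkpatrick model. \emph{Phys. Rev. Lett.} 96, 197204 (2006).

\bibitem{Pas} L.~A.~Pastur. On the spectrum of random matrices. \emph{Theoret. and Math. Phys.} 10 (1972).

\bibitem{PLD} T.~Pettinari, E.~Lerner and G.~D\"uring. From non-universal spectra at the RS--RSB transition to the universal $\omega^4$ regime inside the glassy phase. arXiv:2611.27564.

\bibitem{RUZLB} C.~Rainone, P.~Urbani, F.~Zamponi, E.~Lerner and E.~Bouchbinder. Mean-field model of interacting quasilocalized excitations in glasses. \emph{SciPost Phys. Core} 4, 008 (2021).

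\bibitem{Sel} M.~Sellke. On marginal stability in low temperature spherical spin glasses. arXiv preprint, September 2024.

\bibitem{Sub} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74 (2021).

\end{thebibliography}
\end{document}
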